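# Isotropy Forces Heavy Tails in the Deep Image Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many channels, the deep image prior is a Gaussian process whose spatial kernel is set by the architecture. We ask which rotation-invariant kernels can be reached by varying the architecture. For networks with stationary layers, and somewhat more generally, the answer is exactly the scale mixtures of Gaussians. This holds even when the depth, non-linearities, skip connections and separable resampling filters are all free. The RBF kernel is therefore the lightest-tailed isotropic deep image prior.

The classification is stable. A kernel within relative $L^2$ distance $\varepsilon$ of isotropy is within $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ of a scale mixture, uniformly over architectures, and this rate is sharp. Finally, a deep ReLU decoder with bilinear upsampling and even filter width becomes isotropic by itself, with limiting kernel $(1+2r)/(1+r)^2$.

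## 1. Introduction

The deep image prior (DIP) of Ulyanov et al. [19] models an image as the output of an untrained convolutional network fed with noise. Cheng et al. [4] showed that it becomes a stationary Gaussian process (GP) at infinite width, and gave rules for computing the kernel layer by layer. They suggested using these rules to design priors. They also observed that a U-Net kernel has heavier tails than a fitted radial basis function (RBF) kernel.

A designer with no preferred orientation would want an isotropic prior. A network, however, is assembled from square windows on a square grid. *Which isotropic priors can it express?* The plane offers many candidates, including compactly supported, oscillating and band-pass kernels. With arbitrary depth, activations and interpolation filters, one might expect to approximate all of them.

We find an obstruction. Read the kernel $K(r_1,r_2)$ as a matrix, with the horizontal offset indexing rows and the vertical offset indexing columns. This matrix is always positive semidefinite (Theorem 1). Together with isotropy, this leaves exactly the Gaussian scale mixtures (Theorem 2). Thus, among isotropic priors, tails heavier than Gaussian are forced on everything except the RBF kernel itself.

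Kernels on a grid are only approximately isotropic, so our main technical result is a stability theorem with the exact rate (Theorem 3). We also compute the isotropic kernel that a plain decoder selects at large depth (Theorem 4). Its tail is $2/r$.

## 2. Related work

**Image priors.** Heckel and Hand [8] reduced the DIP to a decoder. Heckel and Soltanolkotabi [9] explained denoising by the spectral bias of interpolation filters, and Tachella et al. [17] related the tangent kernel to non-local filtering. Like [4], these works pass from an architecture to its behavior. We know of no earlier classification of the isotropic spatial kernels that architectures can produce.

**Isotropic kernels.** Schoenberg [14] proved that Gaussian scale mixtures are the radial kernels that are valid in every dimension. In two dimensions they form a proper subclass. Theorem 2 reaches Schoenberg's class without leaving the plane. Its last step is classical: it is the semigroup argument behind Maxwell-type and de Finetti-type characterizations of Gaussian mixtures [2, 12]. The new point is that networks supply the positivity this argument needs.

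**Deep networks and GPs.** Infinite-width limits of convolutional networks are established in [10, 23]. Daniely et al. [6] described non-linearities through Hermite expansions. Simon et al. [15] solved the inverse problem for fully connected networks, realizing every dot-product kernel with nonnegative Taylor coefficients. Their kernels compare two inputs, whereas ours compare two pixels. The asymptotics of the iterated ReLU map, one ingredient of Theorem 4, appear in [3, 21].

**Positivity.** The rearrangement of indices in Theorem 1 is familiar from Kronecker approximation [20] and from symmetric quantum states [18]. Yafaev [22] used Mellin transforms to study the sign of Hankel operators, and we use the same coordinates for Theorem 3.

## 3. Isotropic Limits of Convolutional Networks

### 3.1. Limiting Kernels

We work on $\mathbb Z^2$ and take the infinite-width rules as our definition. A *network* is a finite list of centered, jointly Gaussian fields, called layers. Each is produced by one of four operations, where $X$ and $Y$ denote earlier layers.

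- **Input.** An independent white noise.
- **Resampling.** The field $s\mapsto\sum_t A(s_1,t_1)A(s_2,t_2)X(t)$ for a real matrix $A$. Infinite sums must converge in mean square over growing squares.
- **Skip connection.** The field $aX+bY$ with $a,b\ge0$.
- **Convolution.** An independent Gaussian field with covariance
$$\sigma_b^2+\frac{\sigma_w^2}{d^2}\sum_{j\in J\times J}\mathbb E\big[h(X(s+j))\,h(X(t+j))\big].\tag{1}$$
Here $J$ is an interval of $d$ integers, and $h$ is any function with $\mathbb E\,h(X(s))^2<\infty$. It may change between layers.

Resampling covers decimation, average pooling and Gaussian blur. It also covers nearest-neighbor, bilinear, bicubic and sinc upsampling. Concatenation followed by convolution is a sum of convolutions. Resampling after a non-linearity is represented by inserting a $1\times1$ convolution.

We make one assumption.

> **(V)** The output layer, and every layer fed to a non-linear $h$, has the same variance at all pixels.

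A *DIP kernel* is a function $K(r)=\mathbb E[Z(r)Z(0)]$, where $Z$ is the output of such a network.

Assumption (V) holds when the layers are stationary, which is the setting of [4]. It holds for U-Nets with nearest-neighbor upsampling and concatenated skips, for any filter width.

It also holds with any interpolation filter, if each upsampling by two is followed by a linear convolution of even width. Upsampling a stationary field gives a covariance invariant under shifts in $2\mathbb Z^2$. The average in (1) then weights the four phases equally, which restores stationarity. This parallels a known remedy for checkerboard artifacts [11].

### 3.2. Positivity Across the Axes

Call a function $K(r_1,r_2)$ *axis-positive* if every matrix $(K(a_i,a_j))_{i,j}$ is positive semidefinite (PSD). This differs from the requirement that $K$ be a covariance.

**Theorem 1.** *Every DIP kernel is axis-positive.*

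*Proof.* For layers $X,Y$, define
$$M_{XY}\big((s_1,t_1),(s_2,t_2)\big)=\mathbb E[X(s)Y(t)].$$
We show by induction that all these matrices are PSD. Recall that PSD matrices are closed under nonnegative combinations, entrywise products, entrywise limits and congruences $M\mapsto TMT^{\mathsf T}$.

An input or a convolution has zero covariance with all earlier layers. For an input $X$, the matrix $M_{XX}$ is a nonnegative multiple of $\mathbf 1[s_1=t_1]\mathbf 1[s_2=t_2]$, which is PSD. Resampling either $X$ or $Y$ acts on $M_{XY}$ by a congruence, because both axes use the same $A$. A skip connection takes nonnegative combinations.

Consider (1) with $h$ non-linear. By (V), $X$ has a constant variance $q$, which we may assume is positive. The Hermite expansion gives
$$\mathbb E[h(X(s))h(X(t))]=\sum_{k\ge0}c_k^2\big(\mathbb E[X(s)X(t)]/q\big)^k,$$
with coefficients independent of $s$ and $t$. This preserves positivity, as does a linear $h$. The sum over $J\times J$ is a congruence, and the bias adds a nonnegative constant.

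Finally, $K$ is the principal submatrix of $M_{ZZ}$ with $t_1=t_2=0$. ∎

Centering also preserves axis positivity. If $K(r)\to K(\infty)$ as $|r|\to\infty$, then $K-K(\infty)$ is the limit as $N\to\infty$ of the PSD matrices
$$K(a,b)-K(a,N)-K(N,b)+K(N,N).$$

### 3.3. The Isotropic Kernels

A *scaling limit* of functions $K_n$ on $\mathbb Z^2$ is a pointwise limit of $K_n(\lfloor\ell_nx\rfloor)$ on $\mathbb R^2$, where $\ell_n\to\infty$. The network may change arbitrarily with $n$. To include priors of infinite variance, we also consider variograms $K(0)-K(r)$.

**Theorem 2.** *Let $g:[0,\infty)\to\mathbb R$ be continuous.*

*(a) The function $g(|x|^2)$ is a scaling limit of DIP kernels if and only if, for a finite positive measure $\mu$,*
$$g(t)=\int_{[0,\infty)}e^{-\lambda t}\,d\mu(\lambda).\tag{2}$$

*(b) It is a scaling limit of their variograms if and only if*
$$g(t)=\beta t+\int_{(0,\infty)}(1-e^{-\lambda t})\,d\mu(\lambda),\tag{3}$$
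*where $\beta\ge0$, $\mu\ge0$ and $\int\min(1,\lambda)\,d\mu<\infty$.*

*Proof.* We use two classical facts.

- A bounded continuous $g$ has the form (2) if and only if the kernel $g(u+w)$ is PSD on $[0,\infty)$ (Bernstein–Widder; [2, Ch. 4]).
- A continuous $g\ge0$ with $g(0)=0$ has the form (3) if and only if $e^{-sg}$ has the form (2) for every $s>0$ [13, Ch. 3].

A scaling limit of DIP kernels is axis-positive. Evaluating it at $(\sqrt u,\sqrt w)$ shows that $g(u+w)$ is PSD. By (V), $|g|\le g(0)$, so (2) follows. For variograms, apply this argument to
$$e^{-s(K(0)-K)}=e^{-sK(0)}\sum_k s^kK^k/k!,$$
which is axis-positive and lies in $[0,1]$.

Conversely, apply $n$ stride-one $2\times2$ average poolings to white noise. The resulting correlation is
$$\binom{2n}{n+r_1}\binom{2n}{n+r_2}\Big/\binom{2n}{n}^2.$$
With $n=\lfloor\ell^2/\lambda\rfloor$ and $r=\lfloor\ell x\rfloor$, it converges locally uniformly to $e^{-\lambda|x|^2}$. Adding independent branches and a bias gives every finite mixture. Finite mixtures approximate (2) locally uniformly, and their variograms approximate (3). A diagonal argument finishes the proof. ∎

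Jensen's inequality in (2) gives the statement about tails.

**Corollary 1.** *Let $k(|x|)$ be a continuous isotropic scaling limit of DIP kernels, with $k(0)=1$. For $0<r<R$,*
$$k(R)\ge k(r)^{R^2/r^2}.$$
*The inequality is strict unless $k$ is an RBF kernel or a constant.*

So once $k$ meets an RBF kernel of the same variance at a positive distance, it never falls below it again.

### 3.4. Beyond These Layers

**Tangent kernels.** In a chain of layers with Lipschitz activations, the neural tangent kernel is updated by multiplying by $\mathbb E[h'(X(s))h'(X(t))]$, averaging over $J\times J$, adding the GP covariance, and resampling [1]. The proof of Theorem 1 covers each step. Continuous isotropic limits of stationary tangent kernels therefore also have the form (2).

**Other filters and negative skips.** Either one removes the obstruction. Averaging white noise over a large disc gives an isotropic limit with compact support. Subtracting two Gaussian blurs of the same noise gives a band-pass limit.

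**Non-constant variance.** Assumption (V) cannot be dropped. Upsample unit white noise by $N=\ell^2$ with the filter $e^{-(t/\ell)^2}\mathbf 1[|t|<N/2]$. Then apply (1) with $d=N$, $\sigma_w=\ell$, no bias and $h(y)=\operatorname{sign}(y)(|y|-1)_+$. Distinct cells are independent and centered, so the scaling limit is
$$\mathbb E\int_{\mathbb R^2}h(We^{-|y|^2})\,h(We^{-|y+x|^2})\,dy,\qquad W\sim N(0,1).$$
This is isotropic and nonzero. The integrand vanishes unless $|W|>e^{|x|^2/4}$, so the kernel decays faster than every Gaussian.

## 4. Nearly Isotropic Kernels

Scale mixtures satisfy infinitely many inequalities, one for each derivative of $g$. Testing them by finite differences amplifies errors exponentially in the order. It is therefore conceivable that a tiny anisotropy would permit a very different radial profile. We show that it does not.

For a real nonzero $K\in L^2(\mathbb R^2)$, define
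$$\operatorname{aniso}(K)=\inf_{R\ \mathrm{radial}}\frac{\|K-R\|}{\|K\|},\qquad \operatorname{gap}(K)=\inf_{G}\frac{\|K-G\|}{\|K\|},$$
where $G$ ranges over finite sums $\sum\mu_ie^{-\lambda_i|x|^2}$ with $\mu_i\ge0$ and $\lambda_i>0$. Both quantities are invariant under dilation, and $\operatorname{aniso}\le\operatorname{gap}$. By Plancherel's theorem they can equally be measured on the power spectrum.

In $L^2$, axis-positive means that $K$ is the kernel of a positive operator on $L^2(\mathbb R)$. An *interpolated DIP kernel* is obtained from a DIP kernel that is constant outside a finite set, by subtracting that constant and interpolating bilinearly. It is axis-positive by Section 3.2.

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) Every axis-positive $K\in L^2(\mathbb R^2)$ with $\operatorname{aniso}(K)\le\varepsilon$ satisfies*
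$$\operatorname{gap}(K)\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$

*(b) Some interpolated DIP kernel with $\operatorname{aniso}(K)\le\varepsilon$ satisfies*
$$\operatorname{gap}(K)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

The constants do not depend on depth, smoothness or the number of scales in the network. The proof is in the Appendix. For (a), a Hardy space factorization converts any linear test for being a scale mixture into a test of axis positivity. For (b), we subtract a Gaussian from a mixture of $m\asymp\log(1/\varepsilon)$ others, then restore axis positivity with a correction $\sqrt m$ times smaller than the resulting gap.

## 5. Examples

### 5.1. Standard kernels

The Matérn, rational quadratic and powered exponential kernels have the form (2), so networks can approximate them. Fractional Brownian surfaces, with variogram $|x|^{2H}$ for $0<H<1$, are reached through (3).

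The spherical and Wendland kernels are excluded by their compact support. A violation is already visible in the $2\times2$ minor
$$K(r,0)^2\le K(0,0)\,K(r,r).$$
The spectral density of a nonconstant kernel (2) is strictly positive and radially decreasing away from the origin. Band-limited and band-pass priors are therefore excluded too.

### 5.2. Deep bilinear decoders

Isotropy also arises without being designed. Start from white noise and repeat the following block $L$ times:

1. Upsample by two with the bilinear filter $(\frac12,1,\frac12)$.
2. Apply a convolution of even width with no bias.
3. Apply a ReLU.

End with a $1\times1$ convolution without bias, and let $K_L$ be the kernel.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, with $\ell_L=\kappa2^L/L$, for every $x\in\mathbb R^2$,*
$$\lim_{L\to\infty}\frac{K_L(\lfloor\ell_Lx\rfloor)-K_L(\infty)}{K_L(0)-K_L(\infty)}=\frac{1+2|x|}{(1+|x|)^2}.$$

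The proof is in the Appendix. The correlation length is shorter than the receptive field by a factor of order $L$. Each centered $K_L$ has finite range, but the limit decays only as $2/|x|$ and is not integrable.

## 6. Conclusion

Treating the two image axes alike and separably imposes a positivity constraint that survives every layer of the limiting network. Under this constraint, isotropy is possible exactly for Gaussian scale mixtures, and we determined the sharp rate for approximate isotropy. This gives a structural reason for heavy tails of the kind observed in [4].

The results concern infinite width. They do not cover max pooling. They also do not in general cover bilinear upsampling followed by odd-width convolutions, where the variance can vary periodically. The isotropic limits of those networks remain open.

## Appendix

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. Unmarked norms are $L^2$ norms. Let $\mathcal C$ be the closed convex cone in $L^2(0,\infty)$ generated by the functions $e^{-\lambda t}$, $\lambda>0$. Note that $\|g(|x|^2)\|^2=\pi\|g\|^2$.

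### A. Proof of Theorem 3(a)

Normalize $\|K\|=1$, let $g(|x|^2)$ be the radial projection of $K$, and put $M=\log(1/\varepsilon)\ge1$. It suffices to prove $\operatorname{dist}(g,\mathcal C)\lesssim\varepsilon\sqrt M$.

**Mellin coordinates.** Define, in the $L^2$ sense,
$$K^\sharp(\xi,\eta)=\int_0^\infty\!\!\int_0^\infty K(\sqrt u,\sqrt w)\,u^{\frac14+i\xi}w^{\frac14+i\eta}\frac{du\,dw}{uw},\qquad g^\sharp(\tau)=\int_0^\infty g(t)\,t^{\frac12+i\tau}\frac{dt}t.$$
Up to constant factors, these transforms are unitary on $L^2$ of the quadrant and of the half-line. Since $K$ is axis-positive, $K^\sharp(\xi,-\eta)$ is the kernel of a positive operator.

Put $\gamma(\xi)=\Gamma(\frac14+i\xi)$. By the beta integral, the transform of $g(|x|^2)$ is
$$R_g(\xi,\eta)=\gamma(\xi)\gamma(\eta)\frac{g^\sharp(\xi+\eta)}{\Gamma(\frac12+i(\xi+\eta))}.$$
We have $\|K^\sharp-R_g\|\lesssim\varepsilon$. Stirling's formula gives
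$$|\gamma(\xi)|^2\asymp(1+|\xi|)^{-1/2}e^{-\pi|\xi|},\qquad|\Gamma(\tfrac12+i\tau)|^2\asymp e^{-\pi|\tau|},\tag{4}$$
and hence
$$|R_g(\xi,\eta)|^2\asymp\frac{e^{-\pi(|\xi|+|\eta|-|\xi+\eta|)}}{\sqrt{(1+|\xi|)(1+|\eta|)}}\,|g^\sharp(\xi+\eta)|^2.\tag{5}$$

**Step 1: removing high frequencies.** Compress the operator $K^\sharp(\xi,-\eta)$ to $[M,\infty)\cup(-\infty,-M]$. This gives a positive $2\times2$ block operator $(T_{ij})$.

On the diagonal blocks, (5) bounds $|R_g(\xi,-\eta)|^2$ by a multiple of
$$e^{-2\pi\min(|\xi|,|\eta|)}|g^\sharp(\xi-\eta)|^2.$$
The Hilbert–Schmidt norms of $T_{11}$ and $T_{22}$ are thus $O(\varepsilon+e^{-\pi M})=O(\varepsilon)$.

Changing the sign of the off-diagonal blocks preserves positivity, and two positive operators have a nonnegative inner product. Therefore
$$2\|T_{12}\|^2\le\|T_{11}\|^2+\|T_{22}\|^2\lesssim\varepsilon^2.$$
It follows that $\iint_{\xi,\eta\ge M}|R_g|^2\lesssim\varepsilon^2$. For each $\tau=\xi+\eta\ge4M$, integrate (5) over $\xi\in[\tau/4,3\tau/4]$. Since $|g^\sharp|$ is even, this yields
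$$\int_{|\tau|>4M}|g^\sharp|^2\lesssim\varepsilon^2.$$

Define a real function $g_1$ by $g_1^\sharp=g^\sharp\mathbf 1_{[-4M,4M]}$, and put $\sigma(\tau)=g_1^\sharp(\tau)/\Gamma(\frac12+i\tau)$. Then
$$\|g-g_1\|\lesssim\varepsilon,\qquad\|K^\sharp-R_{g_1}\|\lesssim\varepsilon,\qquad\|\sigma\|\lesssim e^{2\pi M}.\tag{6}$$

**Step 2: duality.** Let $f\in L^2(0,\infty)$ be real with $\|f\|=1$, and suppose its Laplace transform $p$ is nonnegative on $(0,\infty)$. It suffices to show
$$\langle g_1,f\rangle\ge-C\varepsilon\sqrt M.\tag{7}$$
Indeed, if $g_1\notin\mathcal C$, the unit vector from $g_1$ toward its projection on $\mathcal C$ is such an $f$. Its inner product with $g_1$ is $-\operatorname{dist}(g_1,\mathcal C)$.

Set $P(x)=e^{x/2}p(e^x)$. Then
$$\widehat P(\tau):=\int P(x)e^{i\tau x}dx=\Gamma(\tfrac12+i\tau)f^\sharp(-\tau),\tag{8}$$
so Parseval's identity gives $2\pi\langle g_1,f\rangle=\int\sigma\widehat P$.

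The Hardy space $H^2$ of the right half-plane consists of the Laplace transforms of $L^2$ functions. For any $q\in H^2$, (4) and (8) show that $e^{x/2}q(e^x)$ has $L^2$ norm $O(\|q\|_{H^2})$ on every horizontal line in the strip $|\operatorname{Im}x|<\pi/2$.

**Step 3: a positive kernel with diagonal $P$.** Write $q^*(z)=\overline{q(\bar z)}$. The non-real zeros of $p$ occur in conjugate pairs, and its real zeros have even multiplicity. Let $B$ be the Blaschke product containing the zeros with positive imaginary part, and each real zero with half its multiplicity.

Dividing an $H^2$ function by the Blaschke product of its zeros leaves a zero-free $H^2$ function of the same norm (F. Riesz; see [7]). This applies to $p_0=p/(BB^*)$, which is also positive on $(0,\infty)$. On the strip, define
$$Q(x)=e^{x/4}B(e^x)\sqrt{p_0(e^x)},\qquad G(x,y)=Q(x)Q^*(y)e^{-(x-y)^2}.$$
For real arguments, $G$ is a PSD kernel and $G(x,x)=P(x)$.

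Since $|B|\le1$, Step 2 gives $\int|Q(x+i\theta)|^4dx\lesssim1$ for $|\theta|<\pi/2$. By Young's inequality,
$$\iint|G(x+i\theta,y+i\theta')|^2\,dx\,dy\lesssim1\qquad(|\theta|,|\theta'|<\pi/2).$$
For a holomorphic function with such bounds, an imaginary shift multiplies the Fourier transform by the corresponding real exponential (Paley–Wiener; [16, Ch. III]). Letting $\theta,\theta'\to\pm\pi/2$ gives
$$\iint|\widehat G(\xi,\eta)|^2e^{\pi(|\xi|+|\eta|)}\,d\xi\,d\eta\lesssim1.\tag{9}$$
In particular $\widehat G$ is integrable. Fourier inversion on the diagonal gives $2\pi\widehat P(\tau)=\int\widehat G(\xi,\tau-\xi)\,d\xi$, and so
$$4\pi^2\langle g_1,f\rangle=\iint\widehat G(\xi,\eta)\,\sigma(\xi+\eta)\,d\xi\,d\eta.\tag{10}$$

**Step 4: testing $K$.** Let $\Omega=[-8M,8M]^2$. By Cauchy–Schwarz, (6) and (9), the part of (10) outside $\Omega$ is $O(e^{-4\pi M}\|\sigma\|)=O(\varepsilon)$.

The part inside $\Omega$ equals $\iint HR_{g_1}$, where
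$$H(\xi,\eta)=\mathbf 1_\Omega\,\frac{\widehat G(\xi,\eta)}{\gamma(\xi)\gamma(\eta)}.$$
By (4) and (9), $\|H\|^2\lesssim M$. Since $\gamma(-\eta)=\overline{\gamma(\eta)}$, the kernel $H(\xi,-\eta)$ defines a positive operator. So does the complex conjugate of $K^\sharp(\xi,-\eta)$, and hence $\iint HK^\sharp\ge0$. By (6),
$$\operatorname{Re}\iint HR_{g_1}\ge-\|H\|\,\|K^\sharp-R_{g_1}\|\ge-C\varepsilon\sqrt M.$$
This proves (7). ∎

### B. Proof of Theorem 3(b)

**Step 1: a small combination of Gaussians.** Let $m$ be large. Put $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_m$ be equally spaced from $5/4$ to $3/2$. Define
$$B(z)=\prod_{i=1}^m\frac{z-\lambda_i}{z+\lambda_i},\qquad E(z)=\frac{B(z)}{(z+1)(z-\lambda_1)}=\sum_{i=0}^m\frac{\alpha_i}{z+\lambda_i}.$$
Taking residues gives $\alpha_0B(1)=-4/9$ and $|\alpha_i|\le e^{O(m)}$. For the latter bound we use, for $i\ge1$,
$$\prod_{j\ge1,\,j\ne i}|\lambda_i-\lambda_j|=\frac{(i-1)!\,(m-i)!}{(4(m-1))^{m-1}}\ge(8e)^{-m}.$$

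On $\mathbb R$, put $\phi_i(x)=e^{-\lambda_ix^2}$ and $\psi=\sum_{i=0}^m\alpha_i\phi_i$. We claim that
$$\|\psi\|^2\lesssim m^{-1/2}.\tag{11}$$
Substitute $u=x^2$, write $u^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-2su}s^{-1/2}ds$, and apply Plancherel's theorem. This gives
$$\|\psi\|^2\asymp\int_0^\infty\!\!\int_{\mathbb R}s^{-1/2}|E(s+i\xi)|^2\,d\xi\,ds.$$
Let $z=s+i\xi$ and $\rho=|z+2|$. Each factor of $B$ has squared modulus $1-4s\lambda_i/|z+\lambda_i|^2$, so
$$|E(z)|^2\lesssim\rho^{-4}e^{-ms/\rho^2}.$$

Where $s\le|\xi|+2$, we have $\rho\asymp|\xi|+2$. Integrating in $s$ leaves $O(m^{-1/2}(|\xi|+2)^{-3})$, which is integrable in $\xi$.

Elsewhere, $\rho\asymp s$ and $e^{-ms/\rho^2}\lesssim\sqrt{s/m}$. This region contributes $O(m^{-1/2}\int_2^\infty s^{-3}ds)$. This proves (11).

**Step 2: the kernel.** Put $\chi=(\psi+\alpha_0\phi_0)/2$. Choose $\Lambda=e^{O(m)}$ such that $|\alpha_i\widehat\chi(\omega)|\le\Lambda e^{-\omega^2/6}$ for all $i$. For $0<\delta<1$ and $1\le i\le m$, set
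$$k_i=\phi_i+\delta\alpha_i\chi+\delta^2\Lambda^2e^{-3x^2}.$$
Each $k_i$ is a covariance function, because
$$\widehat k_i(\omega)\ge e^{-\omega^2/4}-\delta\Lambda e^{-\omega^2/6}+\delta^2\Lambda^2e^{-\omega^2/12},$$
and the right side has the form $a^2-ab+b^2$.

Let $K=\sum_{i=1}^mk_i\otimes k_i$. The coefficient of $\delta$ in $K$ is
$$(\psi-\alpha_0\phi_0)\otimes\chi+\chi\otimes(\psi-\alpha_0\phi_0)=\psi\otimes\psi-\alpha_0^2\,\phi_0\otimes\phi_0.$$
Hence, for a large absolute constant $C_1$,
$$K=g(|x|^2)+\delta\,\psi\otimes\psi+O_{L^2}(\delta^2e^{C_1m}),\qquad g(t)=\sum_{i=1}^me^{-\lambda_it}-\delta\alpha_0^2e^{-t}.$$
If $\delta\le e^{-2C_1m}$, then $\|K\|\asymp m$, and (11) gives $\|K-g(|x|^2)\|\lesssim\delta/\sqrt m$.

Let $f$ have Laplace transform $B(z)^2/(1+z)$. Then $\|f\|^2=1/2$, and $f$ pairs nonnegatively with every element of $\mathcal C$. On the other hand,
$$\langle g,f\rangle=-\delta\alpha_0^2B(1)^2/2=-8\delta/81.$$
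So $\operatorname{dist}(g,\mathcal C)\gtrsim\delta$. For large $m$ we obtain
$$\operatorname{aniso}(K)\le C_2\,\delta m^{-3/2},\qquad\operatorname{gap}(K)\gtrsim\delta/m.$$

Take $m=\lfloor\log(1/\varepsilon)/(4C_1)\rfloor$ and $\delta=\varepsilon m^{3/2}/(2C_2)$. The condition on $\delta$ holds for small $\varepsilon$. Then $\operatorname{aniso}(K)\le\varepsilon/2$ and $\operatorname{gap}(K)\gtrsim\varepsilon\sqrt{\log(1/\varepsilon)}$.

**Step 3: the network.** The sequence $j\mapsto k_i(j/n)(1-|j|/n^2)_+$ is a finitely supported covariance on $\mathbb Z$. By the Fejér–Riesz theorem it is the autocorrelation of a finite real filter $a_i$. Filter $m$ independent white noises by $a_i\otimes a_i$ and add them.

After interpolation and dilation, the kernels of these networks converge to $K$ in $L^2$ as $n\to\infty$, by dominated convergence. Both $\operatorname{aniso}$ and $\operatorname{gap}$ are continuous at $K$, so a large $n$ suffices. ∎

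### C. Proof of Theorem 4

**The recursion.** Upsampling followed by an even-width convolution acts on stationary kernels, up to a constant factor, by
$$(UK)(r)=\sum_{j\in\mathbb Z^2}w(r_1-2j_1)\,w(r_2-2j_2)\,K(j).$$
Here $w=(1,4,6,4,1)/8$ on $\{-2,\dots,2\}$ is half the autocorrelation of the bilinear filter. For each $r$, the weights sum to one.

A ReLU maps one minus the correlation through the function $F$ given by [5]
$$F(1-\cos\theta)=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}.$$
On $[0,1]$ we have $\frac12\le F'\le1$ and $F(y)=y-2by^{3/2}+O(y^{5/2})$, where $b=\sqrt2/(3\pi)$.

The increment $F(y)^{-1/2}-y^{-1/2}$ is positive on $(0,1]$ and equals $b+O(\sqrt y)$. It is therefore bounded below by a positive constant, so the iterates satisfy $F^n(y)\lesssim n^{-2}$. Summing increments gives, uniformly for $y\in(0,1]$ and $n\ge2$,
$$F^n(y)^{-1/2}=y^{-1/2}+bn+O(\log n).\tag{12}$$

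Put $v_l=1-K_l/K_l(0)$, $\eta_l=(Uv_l)(0)$ and $Vv=Uv-(Uv)(0)$. Then
$$v_0(r)=\mathbf 1[r\ne0],\qquad\tilde v_l=\frac{Vv_l}{1-\eta_l},\qquad v_{l+1}=F(\tilde v_l).$$
These functions are variograms with the symmetries of the square. In particular, their square roots are subadditive.

Write $y_l=v_l(\infty)$. By induction, $0\le v_l\le y_l\le1$, and $v_l(r)=y_l$ when $\|r\|_\infty>2^{l+1}-2$. Since $w(0)^2=9/16$, we also have $\eta_l\le\frac7{16}y_l$.

**Step 1: short distances.** Let $e_1=(1,0)$, and let $S_l$ be the spectral measure of $1-v_l$. Then
$$v_l(1,j)-v_l(0,j)=\int(1-\cos\omega_1)\cos(j\omega_2)\,dS_l\le v_l(e_1).$$
Therefore
$$Vv_l(e_1)=\tfrac14\sum_jw(2j)\big[v_l(1,j)-v_l(0,j)\big]\le\tfrac14v_l(e_1),$$
and
$$v_{l+1}(e_1)\le\tilde v_l(e_1)\le\frac{v_l(e_1)}{4(1-\eta_l)}\le\tfrac49v_l(e_1).$$
Subadditivity gives $\eta_l\lesssim v_l(e_1)$, so $\sum\eta_l<\infty$. The same inequalities now give $v_l(e_1)\lesssim4^{-l}$. Using subadditivity again,
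$$\eta_l\lesssim4^{-l},\qquad\tilde v_l(r)\lesssim4^{-l}|r|^2,\qquad|v_l(r)-v_l(r')|\lesssim2^{-l}|r-r'|.\tag{13}$$

**Step 2: long distances.** We have
$$\tfrac9{16}y_l\le y_l-\eta_l\le\tilde v_l(\infty)\le y_l.$$
Thus $(9/32)^l\le y_l\le F^l(1)\to0$, and (13) gives $\tilde v_l(\infty)/y_l=1-O((8/9)^l)$. The numbers $z_l=y_l^{-1/2}$ consequently satisfy
$$z_{l+1}=z_l\big(1+O((8/9)^l)\big)+b+o(1).$$
This gives first $z_l=O(l)$ and then $z_{l+1}-z_l\to b$. Hence
$$y_l\sim(bl)^{-2}.\tag{14}$$

**Step 3: a linear estimate.** Suppose $n:\mathbb Z^2\to\mathbb R$ has the symmetries of the square and $|n(r)|\le|r|^3$. We claim that, for $j\ge0$ and $x=2^{-j}r$,
$$V^jn(r)=\alpha(n)|x|^2+O(|x|^3),\tag{15}$$
where $\alpha$ is linear, is independent of $j$, and satisfies $|\alpha(n)|\lesssim1$.

Let $\beta$ be the centered cubic B-spline. It satisfies $\beta(x)=\sum_rw(r)\beta(2x-r)$. Moreover, the coefficients of any spline $s(y)=\sum c_r\beta(y-r)$ are $c_r=s(r)-s''(r)/6$. Together these facts give
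$$U^jn(r)=\sum_i n(i)\,\beta_j(x_1-i_1)\,\beta_j(x_2-i_2),\qquad\beta_j=\beta-4^{-j}\beta''/6.$$
Also $V^jn=U^jn-U^jn(0)$. For $|x|\ge1$ this is $O(|x|^3)$, as required.

For $|x|\le1$, the displayed sum equals
$$N(x)=\sum_i n(i)\beta(x_1-i_1)\beta(x_2-i_2)$$
plus $4^{-j}$ times a function with Lipschitz constant $O(1)$. The second derivatives of $N$ are bounded and Lipschitz there, with absolute constants. By symmetry, its gradient at the origin vanishes and its Hessian is a multiple $2\alpha(n)I$ of the identity. Taylor's theorem gives (15), because $4^{-j}|x|\le|x|^3$ for $r\ne0$.

**Step 4: isotropy near the origin.** Put $n_k=\tilde v_k-F(\tilde v_k)$. By (13), $|n_k(r)|\lesssim8^{-k}|r|^3$. The products $p_l=\prod_{k<l}(1-\eta_k)$ converge to a positive limit at rate $O(4^{-l})$. Unrolling the recursion gives
$$p_lv_l=V^lv_0-\sum_{k<l}p_{k+1}V^{l-k-1}n_k.$$

Let $x=2^{-l}r$. By (15), the $k$-th summand equals $c_k|x|^2+O(|x|^3)$, where $c_k=O(2^{-k})$ does not depend on $l$. Since $|x|\ge2^{-l}$ for $r\ne0$, there is a constant $a$ with
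$$v_l(r)=a|x|^2+O(l|x|^3)\qquad(l\ge1).\tag{16}$$
By subadditivity,
$$y_l=v_l(2^{l+1}e_1)\le4^{l+1}v_l(e_1)=4a+O(l2^{-l}).$$
Comparison with (14) forces $a>0$.

**Step 5: the remaining layers.** By (13),
$$v_{k+1}(r)=F\big(v_k(\lfloor r/2\rfloor)\big)+O(2^{-k}).$$
Take $l=\lceil3\log_2L\rceil$. Since $F$ is 1-Lipschitz,
$$v_L(r)=F^{L-l}\big(v_l(\lfloor2^{l-L}r\rfloor)\big)+O(L^{-3}).$$

Set $\kappa=1/(b\sqrt a)$, fix $x\ne0$, and let $r=\lfloor\kappa2^Lx/L\rfloor$. By (16), the argument of $F^{L-l}$ is asymptotic to $|x|^2/(bL)^2$. Then (12) gives
$$v_L(r)\sim(bL)^{-2}\,(1+1/|x|)^{-2}.$$
By (14), the ratio in the theorem is
$$1-\frac{v_L(r)}{y_L}\longrightarrow1-\frac{|x|^2}{(1+|x|)^2}=\frac{1+2|x|}{(1+|x|)^2}.$$
The case $x=0$ is immediate. ∎
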